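# List Learning from Positive-Only Samples: Colorings, Margins, and Distality

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive-only learner sees samples from the positive region of an unknown concept and is tested on both regions. The known characterizations of this model, proper and improper, exclude even halfplanes. We show that much more is possible if the learner may return a short list of hypotheses, one of which must be accurate, and we characterize this model on every domain.

A class has a deterministic list learner if and only if its stars admit a certain finite coloring. It has a randomized one if and only if boundedly many positive examples determine a large-margin embedding. In both cases the optimal list size for error $\varepsilon$ is $1$, polynomial in $1/\varepsilon$, or infinite.

Every semialgebraic class and every fixed ReLU or sigmoid architecture is list learnable, with no false positives in the successful hypothesis. More generally, a first-order structure is *distal* exactly when all its definable classes have definable list learners. On finite domains, the best sparse extractor inside a class determines its sample complexity up to a polynomial and a logarithmic dependence on the domain size. Finally, VC dimension two does not imply list learnability, and some classes are list learnable with randomness but with no bounded number of random bits.

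## 1 Introduction

In many classification problems, data can be collected from only one of the two classes. Natarajan [Nat87] studied this situation in the PAC model: the learner receives positive examples, but pays for errors of both kinds. Improper learning is possible exactly when the one-centered star number is finite [Kiv95, Han24]. Ben-David, Mansouri, Mehrotra, and Zampetakis [BMMZ26] recently characterized proper learning, which requires more.

These conditions fail for halfplanes, for unions of two intervals, and for complements of single points. The failures show that the learner needs *some* information about the negative region, but they do not say how much. Could a few bits suffice, with everything else inferred from the positives?

A learner that needs $b$ such bits is a learner that outputs $2^b$ candidates. Lists already occur in [BMMZ26], whose learner builds a bounded list and returns a random member. We let the learner return the list itself.

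Let $\mathcal H$ be a class of subsets of $\mathcal X$. An *instance* consists of a target $\ell\in\mathcal H$, a distribution $P$ on $\ell$, and a distribution $Q$ on $\mathcal X\setminus\ell$. We allow $Q=0$, for the case without negative mass. The loss of $A\subseteq\mathcal X$ is
$$\operatorname{loss}(A)=P(\mathcal X\setminus A)+Q(A).$$

**Definition 1 (List learning from positive-only samples).** An *$(m,L,\varepsilon)$-learner* maps $S\sim P^m$ to a list of at most $L$ sets such that, on every instance,
$$\mathbb E\Big[\min_{A\text{ in the list}}\operatorname{loss}(A)\Big]\le\varepsilon .$$
The class is *list learnable* if for every $\varepsilon\in(0,1)$ it has such a learner with finite $m$ and $L$.

Neither $m$ nor $L$ may depend on the instance, and the learner sees nothing of $Q$. We ask:

> *Which classes are list learnable from positive examples, and how long must the list be?*

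**Our contributions.**

1. **Characterizations on arbitrary domains (Theorems 1 and 2).** Deterministic list learning is characterized by *star colorability*, and randomized list learning by *margins of finite order*. In both models, any advantage over guessing implies learning with $\widetilde O(1/\varepsilon)$ samples and $O(\log(1/\varepsilon))$ bits about the negative region. This gives a trichotomy for the list size (Corollary 3).

2. **List learning and distality (Theorem 4).** Definable list learnability is equivalent to distality, one of the main tameness properties in model theory. In particular, the usual geometric and neural classes are list learnable.

3. **A dimension for the sample complexity (Theorem 6).** Sparse extractors play the role for lists that stars play for single hypotheses.

4. **Separations (Theorems 7 and 8).** Finite VC dimension does not suffice. One-sided error does not restrict what deterministic list learners can learn, but it does restrict randomized ones. Unlike in [BMMZ26], a bounded number of random bits is not always enough.

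5. **Private and proper learning (Corollary 9 and Theorem 10).** We characterize pure private learning when only the negatives are private. We also extend the characterization of [BMMZ26] to proper lists of each fixed size.

### 1.1 Related Work

**Positive-Only Learning.** Natarajan conjectured that forbidding false positives does not change learnability, and [BMMZ26] refutes this for proper learners. Deterministic proper learnability can be independent of ZFC [BMM26]. Other work enlarges the set of learnable classes by adding unlabeled data [MB25], smoothness assumptions [LMZ26], or membership queries [HMVZ26]. We use none of these.

**Lists and Privacy.** Hypothesis lists appear in clustering [BBV08] and characterize pure private learning [BNS13]. For distribution learning, [BBCKS23] relates them to compression and public data. Closest to our work, Bassily, Moran, and Nandi [BMN20] privately learn halfspaces when one label is public, by building a finite candidate class from the public examples. See also the halfspace containers of [BKMS21]. We determine which classes admit such candidate lists.

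**Model Theory.** Finite VC dimension corresponds to NIP [Las92], and online learnability to stability [CF19]. Simon [Sim13] introduced distality, and [CS18] characterized it by a definable strong Erdős–Hajnal property. The forward direction of Theorem 4 translates the strong honest definitions of Chernikov and Simon [CS15] into a learner.

**Techniques.** Our deterministic amplification follows the inference argument of [KLMZ17]. The randomized one uses the RankBoost potential [FISS03]. Margins of order one are the ordinary margins of, e.g., [LS09]. Theorem 6 uses multiplicative weights as in [HR10]. The graphs in Theorem 8 are inspired by the geometric construction of Bollobás and Erdős [BE76].

## 2 Preliminaries

**Notation.** We write $A^c=\mathcal X\setminus A$ and $[L]=\{1,\dots,L\}$. For a finite set or tuple $T$, let $U_T$ be its empirical distribution and $\mathcal H_T$ the set of concepts containing it. The tuple $V_{-i}$ is $V$ with entry $i$ deleted. Except in Theorem 6, constants in $O(\cdot)$ may depend on the class.

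**Conventions.** As in [BMM26], distributions on $\mathcal X$ have countable support, so the class needs no measurability assumption. Our lower bounds use finite supports. A randomized learner may use any probability space, provided that the membership of each point in each list entry is measurable.

**Relation to PAC error.** If $\mathcal D$ has conditionals $P$ and $Q$, its misclassification error is at most the loss. For $\mathcal D=(P+Q)/2$ it is half the loss. Thus $L=1$ gives ordinary positive-only learnability. Concatenating $\lceil\log_2(1/\delta)\rceil$ independent runs gives loss at most $2\varepsilon$ with probability $1-\delta$. The list $\{\mathcal X\}$ always has loss at most $1$, so $\varepsilon<1$ means beating a guess.

**Reliable learners.** An $(m,L,\varepsilon)$-learner is *reliable* if its guarantee holds with the minimum restricted to entries $A\subseteq\ell$. An empty minimum counts as $1$.

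## 3 Characterizing Conditions

**The single-hypothesis benchmark.** An *$n$-star* consists of an $n$-element set $V=\{x_1,\dots,x_n\}$ and concepts $h_0,\dots,h_n$ such that $V\subseteq h_0$ and $h_i\cap V=V\setminus\{x_i\}$ for $i\ge1$. A learner that sees $V\setminus\{x_i\}$ cannot tell $h_0$ from $h_i$. Our first condition asks whether a bounded label can tell them apart for at least one $i$.

**Definition 2 (Star colorability).** An *$(n,L)$-coloring* assigns a map $c_T:\mathcal H_T\to[L]$ to every $(n-1)$-element set $T$. An $n$-star is *monochromatic* if
$$c_{V\setminus\{x_i\}}(h_i)=c_{V\setminus\{x_i\}}(h_0)\qquad\text{for all }i\in[n].$$
The class is *star-colorable* if, for some $n$ and $L$, it has an $(n,L)$-coloring with no monochromatic $n$-star.

With one color, this says that the one-centered star number is finite. For fixed $n$ and $L$, compactness shows that a failure is witnessed by finitely many points and concepts.

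The next condition replaces colors with vectors.

**Definition 3 (Margin of order $n$).** The class has *margin $\gamma>0$ of order $n$* if, for each $T\in\mathcal X^{n-1}$, there are vectors $v_T(x)$ for $x\in\mathcal X$ and $u_T(h)$ for $h\in\mathcal H_T$, in the unit ball of a real Hilbert space, such that:

(a) $\langle u_T(h),v_T(y)\rangle\le0$ whenever $y\notin h$;

(b) for every $h\in\mathcal H$ and $V=(x_1,\dots,x_n)\in h^n$,
$$\frac1n\sum_{i=1}^n\langle u_{V_{-i}}(h),v_{V_{-i}}(x_i)\rangle\ge\gamma .$$

For $n=1$ this is an ordinary large-margin embedding. For larger $n$, the embedding may depend on $n-1$ positive examples.

Our last definition describes an obstruction. It adapts randomness extractors [NZ96], and it allows their error to be close to one.

**Definition 4 (Extractors in a class).** A *$(K,\alpha)$-extractor in $\mathcal H$* consists of a finitely supported random pair $(h,y)\in\mathcal H\times\mathcal X$ with $y\notin h$, and a finitely supported distribution $\mu$ on $\mathcal X$. We require
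$$d_{\rm TV}\big(\operatorname{law}(y\mid h\in B),\mu\big)\le1-\alpha\qquad\text{for all }B\subseteq\mathcal H\text{ with }\Pr[h\in B]\ge1/K .$$
Its *density* is $\mathbb E\,\mu(h^c)$. Let $\mathfrak s_{K,\alpha}(\mathcal H)$ be the supremum of $1$ and the inverse densities of all such extractors.

An $n$-star gives a $(K,1/K)$-extractor of density $1/n$: take $(h,y)=(h_I,x_I)$ with $I$ uniform in $[n]$, and $\mu=U_V$.

## 4 Our Results

**Theorem 1 (Deterministic characterization).** *The following are equivalent.*

1. *$\mathcal H$ is star-colorable.*
2. *$\mathcal H$ has a deterministic $(m,L,\varepsilon)$-learner for some $m,L$ and some $\varepsilon<1$.*
3. *For every $\varepsilon\in(0,1)$, $\mathcal H$ has a deterministic reliable learner with $m=O(\varepsilon^{-1}\log(2/\varepsilon))$ and $L=(2/\varepsilon)^{O(1)}$.*

A learner using $r$ random bits becomes deterministic when its $2^r$ lists are concatenated. Hence Theorem 1 also characterizes learning with bounded randomness.

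**Theorem 2 (Randomized characterization).** *The following are equivalent.*

1. *$\mathcal H$ has a margin of some finite order.*
2. *$\mathcal H$ has an $(m,L,\varepsilon)$-learner for some $m,L$ and some $\varepsilon<1$.*
3. *For every $\varepsilon\in(0,1)$, $\mathcal H$ has a learner with $m=O(\varepsilon^{-1}\log^2(2/\varepsilon))$ and $L=(2/\varepsilon)^{O(1)}$.*

Let $L_{\mathcal H}(\varepsilon)$ be the least list size that achieves loss $\varepsilon$ with some finite sample size.

**Corollary 3 (Trichotomy).** *For deterministic learners, and also for randomized learners, exactly one of the following holds for all $\varepsilon\in(0,1)$:*
$$L_{\mathcal H}(\varepsilon)=1,\qquad \frac1{4\varepsilon}\le L_{\mathcal H}(\varepsilon)\le(2/\varepsilon)^{O(1)},\qquad L_{\mathcal H}(\varepsilon)=\infty .$$
*The first case holds if and only if the stars of $\mathcal H$ have bounded size.*

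**Natural classes.** In a first-order structure, a formula $\varphi(x;a)$ defines the class $\mathcal H_\varphi$ of sets $\{x:\varphi(x;a)\}$, where $x$ and $a$ are tuples. A deterministic learner is *definable* if its $j$th entry is $\{x:\psi_j(x;S)\}$ for a parameter-free formula $\psi_j$. We recall distality in Appendix A.

**Theorem 4 (Distality).** *A structure is distal if and only if every $\mathcal H_\varphi$ is list learnable by definable learners. In that case the learners can be chosen reliable, with the bounds of Theorem 1.*

O-minimal structures are distal [Sim13], and the real exponential field is o-minimal [Wil96]. This gives the following.

**Corollary 5.** *Every class defined by one formula over $(\mathbb R,+,\times,<,\exp)$ is reliably list learnable. This includes halfspaces, polytopes with boundedly many facets, bounded-degree polynomial thresholds, and the classifiers of any fixed network architecture with ReLU, sigmoid, or softmax units.*

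All sets involved here are Borel, and the proof applies to arbitrary Borel distributions.

**Sample complexity.** The next result is quantitative, with absolute constants.

**Theorem 6 (Extractors determine the sample complexity).**

1. *On any domain, an $(m,L,\varepsilon)$-learner with $\varepsilon\le1/4$ satisfies $m+1\ge\varepsilon\,\mathfrak s_{2L,4\varepsilon}(\mathcal H)$.*
2. *Let $2\le|\mathcal X|<\infty$, $K\ge2$, $0<\alpha\le1/2$, and $s=\mathfrak s_{K,\alpha}(\mathcal H)$. There is an $(m,L,26\alpha)$-learner with*
$$L=\lceil K\ln(1/\alpha)\rceil+1,\qquad m=\widetilde O\big((s^2+\alpha^{-3}\log|\mathcal X|)\log K\big).$$
*Here $\widetilde O$ hides logarithms of $s$, $1/\alpha$, and $\log|\mathcal X|$.*

Consider classes over $\{0,1\}^N$, as in Natarajan's original setting. They can be learned with sample size and list size $\operatorname{poly}(N,1/\varepsilon)$ if and only if $\mathfrak s_{K,\alpha}\le\operatorname{poly}(N,1/\alpha)$ for some $K=\operatorname{poly}(N,1/\alpha)$.

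**Separation I: Finite VC dimension does not suffice.** Complements of lines in $\mathbb R^2$ are list learnable by Corollary 5. Over another field the answer changes.

**Theorem 7.** *Complements of lines in the plane over $\overline{\mathbb F}_2$ have VC dimension two, but have no $(m,L,\varepsilon)$-learner with $\varepsilon<1$.*

**Separation II: Unbounded randomness and false positives can be necessary.** Theorem 1 proves the analogue of Natarajan's conjecture for deterministic lists. For randomized lists the analogue is false.

**Theorem 8.** *Some class on a countable domain has a margin of order two, and so is list learnable, but no learner for it with $\varepsilon<1$ is reliable or uses boundedly many random bits.*

Thus all three implications in the following chain are strict:
$$\text{positive-only learnable}\Rightarrow\text{deterministically list learnable}\Rightarrow\text{list learnable}\Rightarrow\text{finite VC dimension}.$$

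**Private negatives.** Consider a learner that receives $m$ samples from each of $P$ and $Q$ and returns one set. Call it *private on negatives* if, for all inputs, changing one point of the second sample changes the probability of any output event by a factor of at most $e$. This is a two-sample form of the label-determined model of [BMN20].

**Corollary 9.** *$\mathcal H$ can be learned to every positive expected loss with privacy on negatives if and only if it has a margin of finite order.*

**Proper lists.** By Corollary 3, a list of fixed size does not help an improper learner. It does help a proper one.

**Theorem 10.** *Fix $k\ge1$. For every $\varepsilon\in(0,1)$ there is an $(m,k,\varepsilon)$-learner with entries in $\mathcal H$ if and only if $\mathcal H$ has finite VC dimension and satisfies the following condition. For every finite nonempty $S$ with $\mathcal H_S\neq\varnothing$ and every $\eta>0$, there are distributions $\mu_1,\dots,\mu_k$ on $\mathcal H_S$ with*
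$$\min_{j\in[k]}\ \sup_{y\notin\ell}\ \Pr_{h\sim\mu_j}[y\in h]\le\eta\qquad\text{for all }\ell\in\mathcal H_S .$$

For $k=1$ this is the characterization of [BMMZ26] in its distributional form. The class $\{\{0,i\}:i\in[k]\}$ needs exactly $k$ entries.

## 5 Technical Overview

**A first example.** Take the concepts $\mathbb R\setminus\{z\}$, which have stars of every size. A sample cuts the line into open gaps, and the learner lists the complement of each gap. One entry excludes $z$ and loses little positive mass. The corresponding coloring has $n=3$: color a concept by the gap of $T$ that contains $z$.

**From learners to colorings.** The lists that a deterministic learner outputs on samples from $T$ cut the domain into boundedly many atoms. Suppose that each $x_i\in V$ shares its atom, computed from $V\setminus\{x_i\}$, with a negative point $y_i$. Put $P$ on the $x_i$ and $Q$ on the $y_i$. Every list entry then has almost the same mass under $P$ and $Q$, so the learner fails. Hence some such atom lies inside the target, and we color a concept by the atoms it contains. For a definable learner, this conclusion is a first-order sentence. Applied to an indiscernible sequence, it yields distality.

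**From learners to margins.** A randomized learner can produce infinitely many atoms. We instead embed a point as the $L^2$ function recording which entries contain it. The learning guarantee separates the mean positive vector from the convex hull of the negative vectors. Conversely, random hyperplanes turn a margin into weak hypotheses. Boosting them requires one bit about $Q$ per round, and the list enumerates these bits.

**Extractors.** If $P$ were known, the absence of a sparse extractor would let us construct a list greedily. Substituting the empirical distribution fails, because the entries need not come from a VC class and may overfit. We maintain a proxy for $P$ on the whole domain. When fresh data show that an entry overfits, we improve the proxy. A relative-entropy argument bounds the number of improvements.

**Why randomness helps.** In Theorem 8, the relevant negative points of a concept are the neighbors of a vertex $z$ in a sparse sample of the noisy hypercube. Any two large vertex sets are joined by an edge, which defeats reliable learners. Yet positives far from $z$ can be separated from its neighbors by Hamming distance. A positive near $z$ supplies a center toward which we orient all edges. Nearby vertices then have bounded out-degree, which gives adjacency a bounded-norm inner-product representation.

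## 6 Conclusion and Future Work

For the standard geometric classes, $O(\log(1/\varepsilon))$ bits about the negative region complete the information in a positive sample. We characterized all classes with this property, and showed that for every other class no bounded number of bits beats guessing.

Three questions remain. First, we do not know whether the dependence on $|\mathcal X|$ in Theorem 6 can be removed, so extractors are only known to be an obstruction on infinite domains. Second, our bounds do not identify the exponent in Corollary 3, and their constants can be very large. Third, we have not addressed computational efficiency.

## A Additional Preliminaries

**Fact A (Compression [LW86]).** Fix $W$ maps from $\mathcal X^k$ to subsets of $\mathcal X$, and draw $S\sim P^m$. With probability at least $1-Wm^ke^{-\varepsilon(m-k)}$, every set that contains $S$ and is obtained by applying one of these maps to $k$ entries of $S$ has $P$-mass at least $1-\varepsilon$.

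**Fact B (Reverse hypercontractivity [Bor82, MORSS06]).** Let $z$ be uniform in $\{0,1\}^D$. Obtain $y$ by flipping each bit independently with probability $p\in(0,1/2)$. If $A$ and $B$ have uniform measure at least $c$, then $\Pr[z\in A,y\in B]\ge c^{1/p}$.

**Distality.** A sequence of tuples is *indiscernible over $a$* if all its increasing finite subsequences of a given length satisfy the same formulas with parameter $a$. We use Simon's external form of the definition [Sim13]. A structure is *distal* if every $\mathcal H_\varphi$ has finite VC dimension and the following holds in all elementary extensions: if $(b_i)_{i\in\mathbb Q}$ is indiscernible without parameters and $(b_i)_{i\ne0}$ is indiscernible over $a$, then the whole sequence is indiscernible over $a$.

**Fact C (Strong honest definitions [CS15]).** In a distal structure, for every $\varphi(x;a)$ there is a formula $\theta(a;x_1,\dots,x_k)$ with the following property. For every $a$ and every finite $V$ with $|V|\ge2$, there is $\bar x\in V^k$ such that $\theta(a;\bar x)$ holds, and every $a'$ satisfying $\theta(a';\bar x)$ defines the same subset of $V$ as $a$ does under $\varphi$.

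## B Lower Bounds from Extractors

We first show that a sample carries little information when the density is small.

**Lemma 11.** *Let $\mu$ be a finitely supported distribution, and let $h$ be a finitely supported random concept with $\mathbb E\mu(h^c)\le\eta$. Let $Q_h$ be a distribution on $h^c$, or zero. If an $(m,L,\varepsilon)$-learner exists, then some fixed list of at most $L$ sets satisfies*
$$\mathbb E_h\min\Big\{1,\ \min_A\big(\mu(A^c)+Q_h(A)\big)\Big\}\le\varepsilon+(m+1)\eta .$$
*If the learner is reliable, the inner minimum may be restricted to $A\subseteq h$.*

*Proof.* Run the learner on $\mu^m$. Fix $h$ and put $\eta_h=\mu(h^c)$. If $\eta_h<1$, then $P_h=\mu(\cdot\mid h)$ is at total variation distance $\eta_h$ from $\mu$. Replacing $P_h^m$ by $\mu^m$ changes the expected truncated loss by at most $m\eta_h$. Replacing $P_h$ by $\mu$ inside the loss costs at most $\eta_h$. The expected truncated loss is therefore at most $\varepsilon+(m+1)\eta_h$, and this bound is trivial when $\eta_h=1$. Average over $h$, and fix a list that is no worse than average. ∎

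**Lemma 12.** *If $\mathcal H$ contains a $(K,\alpha)$-extractor of density $\eta$, every $(m,L,\varepsilon)$-learner satisfies*
$$\varepsilon+(m+1)\eta\ge\alpha(1-L/K).$$

*Proof.* Apply Lemma 11 with $Q_h=\operatorname{law}(y\mid h)$. Group the concepts whose truncated loss is below $1$ according to their best entry. The groups of probability below $1/K$ have total probability at most $L/K$. For any other group $B$, with entry $A$, the average loss is
$$\mu(A^c)+\Pr[y\in A\mid h\in B]\ge1-d_{\rm TV}\big(\operatorname{law}(y\mid h\in B),\mu\big)\ge\alpha .$$
The ungrouped concepts have truncated loss $1\ge\alpha$. ∎

**Lemma 13.** *Let $k>(\ln K)/2$. If $\mathcal H$ shatters $kq$ points, it contains a $\big(K,1-\sqrt{\ln K/(2k)}\big)$-extractor of density $1/q$. Consequently, any learner with $\varepsilon<1$ implies finite VC dimension.*

*Proof.* Split the points into $k$ blocks of size $q$, and let $\mu$ be uniform on their union. Choose independent uniform points $y_1,\dots,y_k$, one from each block. Let $h$ be a concept, fixed for each such choice, that omits exactly these among the shattered points. Let $y=y_I$ for a uniform $I\in[k]$.

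Conditioned on an event of probability at least $1/K$, the vector $(y_i)$ has relative entropy at most $\ln K$ from uniform. By superadditivity, $y$ then has relative entropy at most $(\ln K)/k$ from $\mu$. Pinsker's inequality proves the first claim. For the second, apply Lemma 12, let $k,q\to\infty$, and then let $K\to\infty$. ∎

## C Proof of Main Results

### C.1 Proof of Theorem 1

The implication $3\Rightarrow2$ is immediate.

**Part 1 ($2\Rightarrow1$).** Fix a deterministic $(m,L,\varepsilon)$-learner with $\varepsilon<1$, and an integer $n>m/(1-\varepsilon)$. For an $(n-1)$-element set $T$, let $\mathcal F_T$ consist of all entries of all lists produced on samples in $T^m$. Two points lie in the same *$T$-atom* if they belong to the same members of $\mathcal F_T$. There are at most $2^{Ln^m}$ atoms.

**Lemma 14.** *For every $\ell\in\mathcal H$ and every $n$-element set $V\subseteq\ell$, there is $x\in V$ whose $(V\setminus\{x\})$-atom is contained in $\ell$.*

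*Proof.* Otherwise, for each $x\in V$, choose $y_x\notin\ell$ in that atom. Let $P=U_V$, and let $Q$ be the law of $y_x$ for $x\sim P$. Fix $S\in V^m$ and an entry $A$ of its list. If $x$ does not occur in $S$, then $A\in\mathcal F_{V\setminus\{x\}}$, so $A$ contains both $x$ and $y_x$ or neither. Hence $P(A)-Q(A)\le m/n$, and $\operatorname{loss}(A)\ge1-m/n>\varepsilon$. This contradicts the guarantee. ∎

Let $c_T(h)$ be the collection of $T$-atoms contained in $h$. The number of colors is bounded independently of $T$. Given an $n$-star, Lemma 14 provides an $i$ such that the $(V\setminus\{x_i\})$-atom of $x_i$ lies in $h_0$. That atom does not lie in $h_i$, so the star is not monochromatic.

**Part 2 ($1\Rightarrow3$).** Fix an $(n,L_0)$-coloring without monochromatic stars. For $T\in\mathcal X^{n-1}$ with distinct entries and $a\in[L_0]$, put
$$A_{T,a}=\bigcap\{h\in\mathcal H_T:c_T(h)=a\},$$
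where an empty intersection is $\mathcal X$. For $\ell\in\mathcal H_T$, put $A_T(\ell)=A_{T,c_T(\ell)}$. If $T$ has a repeated entry, define all these sets to be the set of entries of $T$. In both cases, $T\subseteq A_T(\ell)\subseteq\ell$.

Every $V\in\ell^n$ has an index $i$ with $x_i\in A_{V_{-i}}(\ell)$. This is clear if $V$ has a repeated entry. Otherwise, a failure would give, for each $i$, a concept $h_i\in\mathcal H_{V_{-i}}$ that omits $x_i$ and has the color of $\ell$. These concepts would form a monochromatic star. By exchangeability, every distribution $P'$ on $\ell$ therefore satisfies
$$\mathbb E_{T\sim(P')^{n-1}}\,P'(A_T(\ell))\ge1/n. \tag{1}$$

*Learning algorithm.* Split the sample into $R=\lceil2n\ln(2/\varepsilon)\rceil$ blocks of size $\lceil2n/\varepsilon\rceil$. For each $(a_1,\dots,a_R)\in[L_0]^R$, start from $G_0=\varnothing$. If block $t$ has at least $n-1$ entries outside $G_{t-1}$, let $T_t$ be the first $n-1$ of them and set $G_t=G_{t-1}\cup A_{T_t,a_t}$. Otherwise set $G_t=G_{t-1}$. Put $G_R$ in the list.

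*Analysis.* Follow the sequence that always adds $A_{T_t}(\ell)$. Then $G_R\subseteq\ell$. Write $p_t=P(G_t^c)$.

Suppose $p_{t-1}\ge\varepsilon/2$. The number of uncovered entries in block $t$ is binomial with mean at least $n$, so it is at least $n$ with probability at least $1/2$. Applying (1) to $P(\cdot\mid G_{t-1}^c)$ bounds the conditional expectation of $p_t$ by $(1-\frac1{2n})p_{t-1}$. Since $p_t$ is nonincreasing,
$$\mathbb E\big[p_R\mathbf 1\{p_R\ge\varepsilon/2\}\big]\le\Big(1-\frac1{2n}\Big)^R\le\frac\varepsilon2 .$$
Thus $\mathbb Ep_R\le\varepsilon$. The sample size and the list size $L_0^R$ are as claimed. ∎

### C.2 Proof of Theorem 2

Again, $3\Rightarrow2$ is immediate.

**Part 1 ($2\Rightarrow1$).** Pad each list to length $L$, and write its entries as $A_j(S,\omega)$, where $\omega$ is the random seed. Put $\gamma_0=(1-\varepsilon)/L$. Choose $k$ so that $m/k+1/\sqrt k\le\gamma_0/2$.

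*Step 1: Separation.* For $T\in\mathcal X^k$, define $w_T(x)$ to be the function
$$(J,\omega,j)\longmapsto\mathbf 1\{x\in A_j(T_J,\omega)\}.$$
We view it in $L^2$, with $J\in[k]^m$ and $j\in[L]$ uniform. Its norm is at most one. Let $\bar w_T$ be the average of $w_T$ over the entries of $T$.

Let $h\in\mathcal H_T$, and let $Q$ be a finitely supported distribution on $h^c$. The guarantee for $P=U_T$ gives
$$\|\bar w_T-\mathbb E_Qw_T\|_2\ge\|\bar w_T-\mathbb E_Qw_T\|_1\ge\frac1L\,\mathbb E\max_j\big(U_T(A_j)-Q(A_j)\big)\ge\gamma_0 .$$
By convex separation, there are $a_T(h)$ of norm at most one and $b_T(h)\in[-1,1]$ such that
$$\langle a_T(h),w_T(y)\rangle\le b_T(h)\quad(y\notin h),\qquad \langle a_T(h),\bar w_T\rangle\ge b_T(h)+\gamma_0 .$$
For $h=\mathcal X$, take $a_T(h)=0$ and $b_T(h)=-1$. The vectors
$$u'_T(h)=(a_T(h),-b_T(h))/\sqrt2,\qquad v'_T(x)=(w_T(x),1)/\sqrt2$$
lie in the unit ball and satisfy (a).

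*Step 2: Fresh points.* Let $P$ be a distribution on $h$, and draw $T\sim P^k$. Fix $(J,\omega,j)$. The set $A_j(T_J,\omega)$ depends on at most $m$ entries of $T$ and is independent of the rest. Its masses under $U_T$ and $P$ thus differ by at most $m/k+1/\sqrt k$ in root mean square. It follows that $\mathbb E_T\|\bar w_T-\mathbb E_Pw_T\|_2\le\gamma_0/2$, and so
$$\mathbb E_{T\sim P^k,\,x\sim P}\langle u'_T(h),v'_T(x)\rangle\ge\gamma_0/4. \tag{2}$$

*Step 3: Arbitrary tuples.* Take $n\ge8(k+1)^2/\gamma_0$. For $T\in\mathcal X^{n-1}$, form the direct sums of the vectors $u'$ and $v'$ over all ordered choices of $k$ distinct positions of $T$. Divide by the square root of the number of choices, and call the results $u_T$ and $v_T$. They satisfy (a).

The left side of (b) is now the left side of (2) for $P=U_V$, with the $k+1$ positions sampled without replacement. The two sampling laws are within total variation distance $(k+1)^2/(2n)$, and the inner products lie in $[-1,1]$. Hence (b) holds with $\gamma=\gamma_0/8$.

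**Part 2 ($1\Rightarrow3$).**

*Step 1: A weak hypothesis.* For $T\in\mathcal X^{n-1}$, let $f$ be a centered Gaussian process with covariance $\langle v_T(x),v_T(x')\rangle$. Put $M=2/\gamma$, draw $\tau$ uniformly from $[-M,M]$, and set $A_T=\{x:f(x)>\tau\}$. We claim that, for all distributions $P'$ on $\ell$ and $Q'$ on $\ell^c$,
$$\mathbb E\,|P'(A_T)-Q'(A_T)|\ge\beta:=\gamma^2/8\qquad\text{when }T\sim(P')^{n-1}. \tag{3}$$

Let $\Delta_T=\mathbb E_{P'}v_T-\mathbb E_{Q'}v_T$. Conditions (a) and (b), with exchangeability, give
$$\mathbb E\|\Delta_T\|\ge\mathbb E\langle u_T(\ell),\Delta_T\rangle\ge\gamma .$$
Given $T$, the variable $\mathbb E_{P'}f-\mathbb E_{Q'}f$ is centered Gaussian with variance $\|\Delta_T\|^2$.

Let $\bar f$ be $f$ clipped to $[-M,M]$. Since $(|t|-M)_+\le t^2/(4M)$, we have $\mathbb E|f(x)-\bar f(x)|\le\gamma/8$ for every $x$. Therefore
$$\mathbb E\,|\mathbb E_{P'}\bar f-\mathbb E_{Q'}\bar f|\ge\sqrt{2/\pi}\,\gamma-\gamma/4\ge\gamma/2 .$$
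The average of $P'(A_T)-Q'(A_T)$ over $\tau$ is $(\mathbb E_{P'}\bar f-\mathbb E_{Q'}\bar f)/(2M)$. This proves (3).

*Step 2: Learning algorithm.* Put $\lambda=\beta/2$ and $R=\lceil4\beta^{-2}\ln(2m/\varepsilon)\rceil$. Before seeing $S$, draw independent copies $A_{t,T}$ of $A_T$ for all $t\in[R]$ and all $T$.

For each $\sigma\in\{\pm1\}^R$, start from $F_0=0$. In round $t$, draw $T_t\sim P_t^{n-1}$, where $P_t\propto U_S\,e^{-F_{t-1}}$, and put
$$F_t=F_{t-1}+\lambda\sigma_t\mathbf 1_{A_{t,T_t}} .$$
Sequences with the same first $t-1$ signs share the same $T_t$. The list consists of the $2^R$ sets
$$A^\sigma=\Big\{x:F_R(x)\ge\min_{x'\in S}F_R(x')\Big\}.$$

*Step 3: False positives.* We may assume $Q\ne0$. Put $Q_t\propto Qe^{F_{t-1}}$, and follow the sequence in which $\sigma_t$ is the sign of $P_t(A_{t,T_t})-Q_t(A_{t,T_t})$. Let
$$\Phi_t=\big(\mathbb E_{U_S}e^{-F_t}\big)\big(\mathbb E_Qe^{F_t}\big).$$
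Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get
$$\Phi_t/\Phi_{t-1}\le1-\lambda|P_t(A_{t,T_t})-Q_t(A_{t,T_t})|+\lambda^2 .$$
By (3), $\mathbb E\Phi_R\le(1-\beta^2/4)^R\le\varepsilon/(2m)$. Markov's inequality gives
$$Q(A^\sigma)\le e^{-\min_SF_R}\,\mathbb E_Qe^{F_R}\le m\Phi_R .$$
Hence $\mathbb EQ(A^\sigma)\le\varepsilon/2$.

*Step 4: False negatives.* Condition on all the sets $A_{t,T}$. Each list entry contains $S$, and is determined by $\sigma$ and at most $nR$ entries of $S$. By Fact A, all entries have $P$-mass at least $1-\varepsilon/4$, except with probability
$$2^Rm^{nR}e^{-\varepsilon(m-nR)/4}.$$
This is at most $\varepsilon/4$ for $m=\lceil C\varepsilon^{-1}\ln^2(2/\varepsilon)\rceil$, where $C$ is large in terms of $n$ and $\gamma$. The total expected loss is at most $\varepsilon$, and $2^R=(2/\varepsilon)^{O(1)}$. ∎

### C.3 Proof of Corollary 3

If stars have bounded size, Part 2 of Appendix C.1 applies with $L_0=1$.

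Otherwise, for every $L$, there are $(2L,1/(2L))$-extractors of arbitrarily small density. Lemma 12 then gives $\varepsilon\ge1/(4L)$ for every $(m,L,\varepsilon)$-learner. If $L_{\mathcal H}(\varepsilon)$ is finite for one $\varepsilon<1$, Theorem 1 or Theorem 2 gives the polynomial bound for every $\varepsilon$. ∎

### C.4 Proof of Theorem 4

**Distality implies learnability.** Take $\theta$ from Fact C, and put
$$A_{\bar x}=\{x:\forall a'\,(\theta(a';\bar x)\rightarrow\varphi(x;a'))\}.$$
The learner lists $A_{\bar x}$ for all $m^k$ choices of $k$ sample entries, together with the singleton of the first entry. This learner is definable.

Some entry $A$ satisfies $S\subseteq A\subseteq\ell$. This follows from Fact C if $S$ has two distinct points, and from the singleton otherwise. Fact A, with accuracy $\varepsilon/2$, bounds its expected loss by $\varepsilon$ for some $m=O(\varepsilon^{-1}\log(2/\varepsilon))$.

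**Learnability implies distality.** By Lemma 13, every $\mathcal H_\varphi$ has finite VC dimension. Suppose that a sequence $(b_i)_{i\in\mathbb Q}$ and a parameter $a$ violate the other requirement. Then some formula over $a$ holds on all increasing tuples that avoid index $0$, but fails on an increasing tuple containing $b_0$.

Add the other elements of that tuple to $a$. We obtain a formula $\varphi$ and $r>0$ such that:

- $(b_i)_{0<|i|<r}$ is indiscernible over $a$;
- $\varphi(b_i;a)$ holds for $0<|i|<r$, and $\varphi(b_0;a)$ fails.

In particular, the $b_i$ are distinct.

Take a definable learner for $\mathcal H_\varphi$ with loss $1/2$, and let $n$ be as in Lemma 14. Lying in the same $T$-atom is expressed by a formula whose only parameters are $T$. The conclusion of Lemma 14 is thus a first-order sentence, and it holds in elementary extensions.

Apply it to an increasing $n$-tuple $V$ from $(b_i)_{0<|i|<r}$. For some position $j$, the $V_{-j}$-atom of the $j$th entry lies inside $\varphi(\cdot\,;a)$. By indiscernibility over $a$, the same $j$ works for every such tuple.

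Choose $V$ with its first $j$ indices negative and the rest positive. The full sequence is indiscernible without parameters, so $b_0$ lies in the same $V_{-j}$-atom as the $j$th entry. Hence $\varphi(b_0;a)$ holds, a contradiction. ∎

### C.5 Proof of Theorem 6

The first item is Lemma 12 with $K=2L$ and $\alpha=4\varepsilon$. For the second, put $\eta=1/(2s)$ and
$$\mathcal H(\mu)=\{h\in\mathcal H:\mu(h^c)\le\eta\}.$$

**Step 1: A list for a known distribution.** We claim that every $\mu$ has a random list $\mathcal L(\mu)$ of size at most $L$, containing $\mathcal X$, such that
$$\mathbb E\min_{A\in\mathcal L(\mu)}\big(\mu(A^c)+Q(A)\big)\le2\alpha\qquad\text{for all }h\in\mathcal H(\mu)\text{ and all }Q\text{ on }h^c. \tag{4}$$

Consider the following finite game. One player chooses such a list and an assignment $h\mapsto A_h$ of its entries to concepts. The other chooses $h\in\mathcal H(\mu)$ and $y\notin h$. The first player pays $\mu(A_h^c)+\mathbf 1\{y\in A_h\}$.

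Any distribution on these pairs has density at most $\eta$ with respect to $\mu$, so it is not a $(K,\alpha)$-extractor. Thus there are a set $B$ of probability at least $1/K$ and a set $A$ with
$$\mu(A^c)+\Pr[y\in A\mid h\in B]<\alpha .$$
Assign $A$ to the concepts in $B$, condition on the remaining concepts, and repeat. After $L-1$ steps, the remaining probability is at most $\alpha$. Assign $\mathcal X$ to all remaining concepts.

The expected payment is at most $2\alpha$, so the minimax theorem gives (4). The case $h=\mathcal X$ is covered by the entry $\mathcal X$.

**Step 2: A first sample.** Apply Lemma 13 with $q=\lfloor s\rfloor+1$ and $k=\lceil2\ln K\rceil$. Since $\alpha\le1/2$, it shows that the VC dimension is $d=O(s\log K)$.

Draw a sample $S_0$ of size $O\big(s(d\log(2s)+\log(1/\alpha))\big)$. By the realizable VC bound [BEHW89], with probability at least $1-\alpha$,
$$P(h^c)\le\eta/4\qquad\text{for all }h\in\mathcal H_{S_0}. \tag{5}$$

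**Step 3: Learning algorithm.** Start with $\mu$ uniform on $\mathcal X$. Perform $R=\lceil\alpha^{-2}\ln|\mathcal X|\rceil$ rounds of the following procedure, renormalizing $\mu$ after every update.

1. While some $h\in\mathcal H_{S_0}$ has $\mu(h^c)>\eta$, multiply the weights on $h^c$ by $1/e$.
2. Draw $\mathcal L(\mu)$ and a fresh sample of size $O(\alpha^{-1}\log(LR/\alpha))$. Let $\widehat P$ be its empirical distribution.
3. If an entry $A$ has $\widehat P(A^c)>4\mu(A^c)+3\alpha$, choose one such entry and multiply the weights on $A^c$ by $e$.

Output the list of a uniformly random round.

The loop in item 1 terminates, since each pass multiplies the mass of $S_0$ by a factor bounded away from $1$ from above. When it ends, $\ell\in\mathcal H(\mu)$, so (4) applies in every round.

**Step 4: Analysis.** By multiplicative Chernoff bounds, with probability at least $1-\alpha$, all entries in all rounds satisfy
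$$\widehat P(A^c)\le2P(A^c)+\alpha,\qquad P(A^c)\le2\widehat P(A^c)+\alpha. \tag{6}$$
Assume (5) and (6). Multiplying the weights on a set $C$ by $e^\lambda$ decreases $\mathrm{KL}(P\|\mu)$ by at least
$$\lambda P(C)-(e^\lambda-1)\mu(C).$$
In item 1, this is at least $-\eta/4+(1-1/e)\eta>0$. In item 3, (6) gives $P(C)>2\mu(C)+\alpha$, so the decrease is at least $\alpha$.

Initially $\mathrm{KL}(P\|\mu)\le\ln|\mathcal X|$. Hence item 3 makes an update in at most an $\alpha$ fraction of the rounds. In every other round, (6) gives $P(A^c)\le8\mu(A^c)+7\alpha$ for all entries.

Every list contains $\mathcal X$, so its best loss is always at most one. By (4), the expected loss is at most
$$8\cdot2\alpha+7\alpha+\alpha+2\alpha=26\alpha .$$
The last two terms account for rounds with an update and for failure of (5) or (6). Adding the sample sizes completes the proof. ∎

## D Proof of Separation Results

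### D.1 Proof of Theorem 7

Lines shatter two points, and they cannot shatter three because two points determine a line.

For $q=2^r$, choose $a,b,t$ independently and uniformly from $\mathbb F_q$. Let $h$ be the complement of the line with slope $a$ and intercept $b$, and let $y=(t,at+b)$. With $\mu$ uniform on $\mathbb F_q^2$, the density is $1/q$.

For a set $A$, let $Z$ be the fraction of the line's $\mathbb F_q$-points that lie in $A$. Its mean is $\mu(A)$, and pairwise independence gives $\operatorname{Var}Z\le1/(4q)$. By Cauchy–Schwarz, conditioning on an event of probability at least $1/K$ changes its mean by at most $\sqrt{K/(4q)}$.

We therefore have a $\big(K,1-\sqrt{K/(4q)}\big)$-extractor. In Lemma 12, let $q\to\infty$ and then $K\to\infty$. This gives $\varepsilon\ge1$. ∎

### D.2 Proof of Theorem 8

Fix $p=1/100$. For strings $v,w\in\{0,1\}^D$, let $F(v,w)$ be the set of coordinates where they differ, and let $\rho(v,w)=|F(v,w)|/D$.

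**Lemma 15.** *For every $k\ge2$ there are $D$ and a bipartite graph between two copies $Z_k,Y_k$ of $\{0,1\}^D$ such that:*

1. *every edge $vw$ satisfies $0.9p\le\rho(v,w)\le1.1p$;*
2. *distinct edges $vw$ and $vw'$ satisfy $|F(v,w)\cap F(v,w')|\le2p^2D$;*
3. *the edge density is at most $1/k$;*
4. *any subsets of $Z_k$ and $Y_k$, each of relative size at least $1/k$, are joined by an edge.*

*Proof.* Put $N=2^D$, $c=1/(2k)$, and $\Delta=\lceil2c^{-1/p}\rceil$. Draw $\Delta N$ independent edges from the distribution in Fact B. The probability that some two sets of relative size at least $c$ are not joined is at most $4^Ne^{-2N}=o(1)$.

Call a vertex bad if it meets a drawn edge violating item 1, or two drawn edges violating item 2. Either endpoint of a drawn edge is uniform and independent of its difference set. The difference sets are independent $p$-random subsets of $[D]$. By the law of large numbers, a fixed vertex is bad with probability at most $(\Delta+\Delta^2)\,o(1)$ as $D\to\infty$. Note that $\Delta$ does not depend on $D$.

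For large $D$, we can therefore fix an outcome that has the joining property and fewer than $cN$ bad vertices on each side. Delete all edges at bad vertices. Items 1 and 2 now hold. Item 4 holds because a set of relative size $2c$ contains at least $cN$ good vertices. Item 3 holds once $\Delta/N\le1/k$. ∎

Let $\mathcal X$ be the disjoint union of the sets $Y_k$. For $z\in Z_k$, let $h_z$ be the set of non-neighbors of $z$ in $Y_k$. The class consists of all the sets $h_z$.

**Part 1: No reliable learner.** Let $z$ be uniform in $Z_k$, and let $\mu$ be uniform on $Y_k$. By item 3, Lemma 11 applies with $\eta=1/k$.

By item 4, a set of $\mu$-mass at least $1/k$ is contained in $h_z$ for less than a $1/k$ fraction of the $z$. Hence, for $k>L$, a reliable learner satisfies
$$\varepsilon+(m+1)/k\ge(1-L/k)(1-1/k).$$
Letting $k\to\infty$ gives $\varepsilon\ge1$. Theorem 1 now also excludes learners with boundedly many random bits.

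**Part 2: A margin of order two.** Fix a point $c\in Y_k$, which plays the role of $T$. Direct every edge toward its endpoint closer to $c$, breaking ties arbitrarily. Let $O(v)$ be the set of out-neighbors of $v$. We claim that
$$\rho(v,c)\le4p\quad\Longrightarrow\quad|O(v)|\le15. \tag{7}$$

If $w\in O(v)$, then at least half of $F(v,w)$ lies in $F(v,c)$. By item 1, this is at least $0.45pD$ coordinates. With sixteen out-neighbors, item 2 and inclusion–exclusion would give
$$\rho(v,c)\ge16(0.45p)-\binom{16}2\,2p^2=4.8p .$$
This proves (7).

Let $e_v$ be orthonormal vectors indexed by the vertices, and let $e_W=\sum_{v\in W}e_v$. Let $\chi(v)=D^{-1/2}((-1)^{v_i})_{i\in[D]}$. Put $O'(x)=O(x)$ if $\rho(x,c)\le4p$, and $O'(x)=\varnothing$ otherwise. Set $v_c(x)=0$ outside $Y_k$, and
$$v_c(x)=\big(1,\ e_x,\ e_{O'(x)},\ \chi(x)\big)\qquad(x\in Y_k).$$
Represent each concept by one fixed vertex $z$. For $h_z\ni c$, put
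$$u_c(h_z)=\begin{cases}\big(1,\ -e_{O(z)},\ -e_z,\ 0\big)&\text{if }\rho(z,c)\le2p,\\[2pt] \big(\tfrac12-1.1p,\ 0,\ 0,\ -\tfrac12\chi(z)\big)&\text{otherwise.}\end{cases}$$
By (7), all squared norms are at most $18$.

In the first case, every neighbor $x$ of $z$ is within $3.1p$ of $c$. Thus exactly one of $x\in O(z)$ and $z\in O'(x)$ holds for a neighbor, and neither holds for a non-neighbor. Consequently, for $x\in Y_k$,
$$\langle u_c(h_z),v_c(x)\rangle=\begin{cases}\mathbf 1\{x\in h_z\}&\text{if }\rho(z,c)\le2p,\\ \rho(z,x)-1.1p&\text{otherwise.}\end{cases}$$
Condition (a) follows from item 1.

For (b), take $x_1,x_2\in h_z$. If one of them is within $2p$ of $z$, the term that uses it as center equals $1$, and the other term is at least $-1.1p$. Otherwise both terms exceed $0.9p$. Dividing all vectors by $\sqrt{18}$ gives margin $0.9p/18=1/2000$. ∎

## E Proof of Additional Results

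### E.1 Proof of Corollary 9

We use the standard passage between lists and privacy [BNS13].

Suppose that $\mathcal H$ has a margin of finite order. By Theorem 2, the positives give a list of size $L$ with expected best loss at most $\varepsilon/2$. Estimate each entry's loss from $r$ fresh positives and $r$ negatives. Choose $A$ with probability proportional to $\exp(-r\,\widehat{\operatorname{loss}}(A)/2)$.

The estimates have sensitivity $1/r$, so this choice is private on negatives [MT07]. Its expected excess loss is $O\big(\sqrt{\log(2L)/r}+\log(2L)/r\big)$, which is at most $\varepsilon/2$ for large $r$.

Conversely, take a private learner with expected loss at most $1/4$. Its loss is at most $1/2$ with probability at least $1/2$. Replace its $m$ negatives by a fixed dummy tuple. By group privacy, this event still has probability at least $e^{-m}/2$. Listing its output together with $\mathcal X$ gives an $(m,2,1-e^{-m}/4)$-learner, and Theorem 2 applies. ∎

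### E.2 Proof of Theorem 10

**Sufficiency.** Take $\eta=\varepsilon/2$, and list one draw from each $\mu_j$ associated with the observed sample. Some entry has expected false-positive mass at most $\eta$. All entries are concepts containing the sample, so the VC bound controls their false negatives, as in [BMMZ26].

**Necessity.** Lemma 13 gives finite VC dimension. Fix $S$ and $\eta\in(0,1)$, and run a learner with loss $\eta/|S|$ on $U_S$. An entry outside $\mathcal H_S$ has loss at least $1/|S|$. Replace each such entry by a fixed member of $\mathcal H_S$. This gives a random tuple $(g_1,\dots,g_k)\in\mathcal H_S^k$ with
$$\mathbb E\min_jQ(g_j)\le\eta \tag{8}$$
for every finitely supported $Q$ whose support is avoided by some member of $\mathcal H_S$.

Let $\overline{\mathcal H}_S$ be the closure of $\mathcal H_S$ in the compact space $\{0,1\}^{\mathcal X}$. By compactness and Zorn's lemma, each member contains an inclusion-minimal member.

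*There are at most $k$ minimal members.* Suppose $f_0,\dots,f_k$ are distinct and minimal. No member is contained in $f_i\cap f_j$ for $i\ne j$. By compactness, there are finite nonempty sets $F_i\subseteq f_i^c$ such that no concept in $\mathcal H_S$ avoids two of them. For any $k$ concepts, some $F_i$ therefore meets all of them. Hence
$$\sum_{i=0}^k\min_jU_{F_i}(g_j)\ge\frac1{\max_i|F_i|}.$$
Each $U_{F_i}$ is admissible in (8), because $f_i$ agrees on $F_i$ with a member of $\mathcal H_S$. This is a contradiction for small $\eta$.

*Each minimal member $f$ gives a distribution.* Consider the measurable rules $\sigma$ that assign a probability vector on $[k]$ to each outcome of the experiment. They form a convex, weakly compact subset of $L^2$. Each $y\notin f$ defines a continuous linear functional
$$\sigma\longmapsto\mathbb E\sum_j\sigma_j\mathbf 1\{y\in g_j\}.$$
By (8), every finite convex combination of these functionals is at most $\eta$ at some $\sigma$. The minimax theorem [Fan53] gives one $\sigma$ at which all of them are at most $\eta$. Let $\mu_f$ be the law of the entry selected by this rule.

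Every $\ell\in\mathcal H_S$ contains a minimal $f$, and then $\Pr_{h\sim\mu_f}[y\in h]\le\eta$ for all $y\notin\ell$. The distributions $\mu_f$, of which there are at most $k$, satisfy the condition. ∎
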